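# Learning Linear Mixture CMDPs with Adversarial Rewards at the Minimax Rate for Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic linear mixture constrained Markov decision processes (CMDPs) with unknown transitions. An oblivious adversary chooses the rewards, which are revealed after each episode. Published worst-case guarantees grow as $d\sqrt K$ in the dimension $d$ and the number of episodes $K$. They are therefore vacuous for $K\le d^2$, even with a fixed reward and no constraint. We give a polynomial-time primal-dual algorithm whose regret and hard constraint violation are $\widetilde O(\sqrt{dH^4K\log|\mathcal A|})$ for **every** $K$, where $H$ is the horizon and $\mathcal A$ is the action set. The bound has no burn-in term, does not depend on the number of states or constraints, and needs no Slater condition. When $d\ge H\log|\mathcal A|$, a lower bound matches it up to logarithmic factors at every $K$. The algorithm uses no confidence sets. It runs exponential weights over trajectories and corrects its model errors with unbiased estimates from held-out episodes.

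## I. Introduction

This paper asks how many episodes are needed to learn a linear mixture CMDP. In its basic form, a CMDP is the problem

$$\max_\pi\ V^{r,\pi}\quad\text{subject to}\quad V^{g,\pi}\ge b,$$

where $V^{r,\pi}$ and $V^{g,\pi}$ are the expected totals of a reward $r$ and a constraint function $g$ over $H$ steps. In a linear mixture model, each transition kernel is an unknown combination of $d$ known components.

For unconstrained problems, regret $\widetilde O(\sqrt{d^2H^3K})$ is known for large $d$ and $K$, with fixed [3] or adversarial [5] rewards. These results sharpened [2], [4]. A constraint was added in [6] for fixed rewards. Yu, Bae, and Lee [1], our starting point, reached $\widetilde O(\sqrt{d^2H^3K})$ in high dimension with both a constraint and adversarial rewards. Their theorem assumes $K\ge d^3H^3$ and a Slater margin $\gamma$, and it lets violations cancel across episodes.

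All of these bounds exceed the trivial bound $HK$ unless $K\ge d^2$. They are called optimal because of lower bounds [3], [5] that use $2^{d-1}$ actions. With few actions, a linear bandit can be learned from a number of samples nearly linear in $d$ [7], [8]. We show that the same holds for linear mixture MDPs, even with constraints and adversarial rewards.

The difficult range is $d\ll K\ll d^2$. There the usual confidence ellipsoid need not determine even one transition probability, so it cannot be used to control lower-order terms. Our contributions are the following.

- We prove regret and hard violation bounds of $\widetilde O(\sqrt{dH^4K\log|\mathcal A|})$ for all $K$, assuming only feasibility. Hence $\widetilde O(dH^4\log|\mathcal A|/\epsilon^2)$ episodes give average regret and violation at most $\epsilon$, for every $\epsilon\in(0,H]$. We know of no published guarantee for this model that is linear in $d$ at all accuracies, even without constraints.
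- With an accompanying lower bound, this identifies the minimax regret as $\widetilde\Theta(\min\{HK,\sqrt{dH^4K\log|\mathcal A|}\})$ at every sample size when $d\ge H\log|\mathcal A|$.
- We introduce two tools. An *audit* replaces optimism by one unbiased regression per step and batch. An averaging argument then implements a history-dependent stopping rule with Markov weights, which keeps the computation polynomial.

**Table I.** Results for linear mixture models when $d\ge H\log\lvert\mathcal A\rvert$, up to logarithmic factors.

| Work | Reward | Constraint | Regret | Range of $K$ |
|---|---|---|---|---|
| [3] | Fixed | None | $\sqrt{d^2H^3K}$ | Large |
| [5] | Adversarial | None | $\sqrt{d^2H^3K}$ | Large |
| [1] | Adversarial | Soft, Slater | $\sqrt{d^2H^3K}+H^5\sqrt K/\gamma^2$ | $K\ge d^3H^3$ |
| Theorem 1 | Oblivious | Hard, no Slater | $\sqrt{dH^4K\log\lvert\mathcal A\rvert}$ | All |

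### A. Additional Related Works

The horizon-free bound of [9] and the Bayesian bound of [10] also scale as $d\sqrt K$. For linear CMDPs, a different model, [11] controls hard violation without Slater's condition. Our dual update is a doubling version of the exponential multiplier used there and in [12].

Several other ingredients have precedents. Slowly changing policies are evaluated on fresh episodes in [13], [14], for tabular and linear MDPs. Soft Bellman updates appear in [15], [16], and joint updates of a policy and a kernel in [17]. Adding a mean-zero transition penalty to the reward is the idea behind information relaxation [18]. Our model estimator is the Bayesian mixture from universal portfolios [19], analyzed as in [20].

## II. Problem Formulation

**Notation.** We write $[m]=\{1,\dots,m\}$, $[x]_+=\max\{x,0\}$, and $z=(s,a)$. Total variation distance is $\mathrm{TV}$ and relative entropy is $\mathrm{KL}$. For a kernel $P$, let $PF(z)=\sum_{s'}P(s'|z)F(z,s')$, and likewise for functions of $s'$ alone. The letter $C$ denotes absolute constants that may change between occurrences.

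**Finite-Horizon CMDP.** The state set $\mathcal S$ and action set $\mathcal A$ are finite, with $|\mathcal A|\ge2$. Each episode starts at $s_1$ and follows unknown kernels $P_1,\dots,P_H$. A Markov policy $\pi$ induces a law $p^\pi$ on trajectories $\tau=(z_1,\dots,z_H,s_{H+1})$. For functions $\ell_h:\mathcal S\times\mathcal A\to[0,1]$, put $V^{\ell,\pi}=\mathbb E_{p^\pi}\sum_h\ell_h(z_h)$.

The $[0,1]$-valued rewards $r^1,\dots,r^K$ are arbitrary and fixed in advance. In episode $k$ the agent plays a Markov policy $\pi^{(k)}$, observes its trajectory, and then observes all of $r^k$. It knows finitely many $[0,1]$-valued constraint functions $g^i$ and thresholds $b_i\in[0,H]$.

We assume that some policy satisfies $V^{g^i,\pi}\ge b_i$ for all $i$. Let $\pi^*$ maximize $\sum_kV^{r^k,\pi}$ among such policies, and define

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^{r^k,\pi^*}-V^{r^k,\pi^{(k)}}\big),\qquad \mathrm{Vio}(K)=\sum_{k=1}^K\max_i\big[b_i-V^{g^i,\pi^{(k)}}\big]_+ .$$

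This is the hard violation, in which episodes cannot offset each other. We take $K$ even, since one extra episode costs at most $H$.

**Linear Mixture CMDP.** The transition model is that of [1], [3].

**Definition 1.** A CMDP is a $B$-bounded linear mixture if $P_h(s'|z)=\langle\phi(s'|z),\theta_h^*\rangle$ for a known map $\phi$ into $\mathbb R^d$ and unknown vectors with $\|\theta_h^*\|_2\le B$. The features satisfy $\|\sum_{s'}\phi(s'|z)V(s')\|_2\le1$ for every $z$ and every $V:\mathcal S\to[0,1]$.

Taking $V\equiv1$ shows that $B\ge1$.

## III. Proposed Algorithm

We call the algorithm PD-AUDIT. It groups episodes into *rounds* of two, rounds into *batches* of $n$, and batches into *phases*. Given $\delta\in(0,1)$, its parameters are

$$\iota=2\log\frac{8dBHK}{\delta},\qquad L=\iota+\log|\mathcal A|,\qquad \sigma=\frac1K,$$

$$n=\Big\lceil\sqrt{dK\iota^3/L}\Big\rceil,\qquad \eta=\frac1{3Hn\iota},\qquad R=C_0H^2\sqrt{dKL\iota^5},$$

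where $C_0\ge2$ is a sufficiently large absolute constant. In our bounds, $\widetilde O$ hides only powers of $\iota$. We also use the known reference kernel $\nu(s'|z)\propto\|\phi(s'|z)\|_1$.

> **Algorithm 1: PD-AUDIT**
>
> For phases $j=0,1,\dots$, until $K$ episodes have been played:
>
> 1. Set $Y=2^j$ and discard all data. Let $\pi^1$ be uniform and let $\widetilde P_h=\nu$ for all $h$.
> 2. For rounds $t=1,\dots,n$ of the current batch:
>    - Compute $\widehat P^t$ from the training trajectories of this phase.
>    - Play $\pi^t$ twice. Use the first trajectory for *training* and set the second aside for the *audit*.
>    - Compute $y_t$ and $\ell^t$ by (1). If the sum of the $y_t$ over this phase reaches $6R$, start the next phase.
>    - Compute $\pi^{t+1}$ by (2).
> 3. Use the $n$ audit trajectories to replace $(\pi^1,\widetilde P)$ by (3)–(8). Return to line 2.

### A. Challenges in Algorithm Design

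It is easy to learn a model that is accurate on the agent's own trajectories (Lemma 1). The difficulty is that such a model may undervalue $\pi^*$.

Our remedy rests on the fact that $P_hF(z_h)-F(z_h,s_{h+1})$ has mean zero under every policy, for any function $F$. Adding this penalty to the reward costs $\pi^*$ nothing. This remains true on average if $P_hF(z)$ is replaced by an estimate that is unbiased at each fixed $z$. Least squares on held-out data gives such an estimate without any uniform concentration.

We maintain a *shadow law* on trajectories, generated by the current policy and a fictitious kernel $\widetilde P$, and update it by exponential weights. Where the data suffice, a penalty resets $\widetilde P$ to the learned model. Elsewhere $\widetilde P$ is free to drift toward high rewards, which drives exploration.

The estimates create a second problem. Along a rare trajectory they can add up to order $H$, and the exponential update would then let that trajectory dominate. We therefore stop applying penalties once their running correction is large. This rule depends on the history, so we replace it by a suitable conditional average.

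### B. Description of PD-AUDIT

**Model Estimation.** Let $\Theta$ be the compact convex set of $\theta$ with $\|\theta\|_2\le B$ for which $P_\theta=\langle\phi,\theta\rangle$ is a kernel. For each $h$, start from the uniform prior on $\Theta$, relative to its affine hull. Form the posterior given the earlier training transitions at step $h$. Let $\widehat P_h^t$ be any $P_\theta$, $\theta\in\Theta$, that is within total variation $\sigma$ of the posterior mean kernel at every $z$.

Write $p^t=p^{\pi^t}$ and

$$\varepsilon_h^t(z)=\mathrm{TV}\big(\widehat P_h^t(\cdot|z),P_h(\cdot|z)\big),\qquad \Delta_t=\mathbb E_{p^t}\sum_h\varepsilon_h^t(z_h).$$

**Lemma 1.** Over $K$ rounds of one phase, $\sum_t\Delta_t\le2H\sqrt{dK\iota}$ with probability at least $1-\delta$.

**Dual Update.** Let $\bar r^t$ be the average of the two rewards of round $t$, and let $\widehat V_t$ denote values under $\widehat P^t$. With $i_t$ a maximizing index below, set

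$$y_t=\max_i\big[b_i-\widehat V_t^{g^i,\pi^t}\big]_+,\qquad \ell^t=\frac{\bar r^t+Y\,\mathbf 1\{y_t>0\}\,g^{i_t}}{1+Y}.\tag{1}$$

**Policy Optimization.** Starting from $V_{H+1}^t=0$, compute

$$Q_h^t=\eta\ell_h^t+\widehat P_h^tV_{h+1}^t,\qquad V_h^t(s)=\log\sum_a\pi_h^t(a|s)e^{Q_h^t(s,a)},\qquad \pi_h^{t+1}=\pi_h^t\,e^{Q_h^t-V_h^t}.\tag{2}$$

Both $Q_h^t$ and $V_h^t$ take values in $[0,\eta H]$.

**Audit.** At the end of a batch, form the totals

$$\rho_h=\eta\sum_{t=1}^n\ell_h^t,\qquad U_h=\sum_{t=1}^n\widehat P_h^tV_{h+1}^t,\qquad W_h=\sum_{t=1}^nV_h^t .$$

Define a batch model and a regression target by

$$\overline P_h=\frac{1-\sigma}n\sum_{t=1}^n\widehat P_h^t+\sigma\widetilde P_h,\qquad \zeta_h=\log\frac{\overline P_h}{\widetilde P_h},\qquad F_h(z,s')=W_{h+1}(s')-\zeta_h(z,s').\tag{3}$$

All kernels vanish where $\nu$ does, and there we put $\zeta_h=0$.

Let $\psi_h(z)=\sum_{s'}\phi(s'|z)F_h(z,s')$, and let $(z_h^t,s_{h+1}^t)_{t\le n}$ be the audit transitions at step $h$. For each $z$, let $w\in\mathbb R^n$ be the minimum-norm solution of $\sum_tw_t\psi_h(z_h^t)=\psi_h(z)$. Put

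$$v_h(z)=\iota^2\|w\|_2^2,\qquad \widehat D_h(z)=\sum_tw_tF_h(z_h^t,s_{h+1}^t)-U_h(z)+\overline P_h\zeta_h(z).\tag{4}$$

If there is no solution, put $v_h(z)=\infty$.

Call $z$ *admissible* at step $h$ if $v_h(z)\le1/\iota$ and $\widehat D_h(z)\le3$. For admissible $z$, define the correction and the penalty

$$c_h(z)=\Big\lceil\widehat D_h(z)+v_h(z)+\mathbf 1\{\widehat D_h(z)>1\}\Big\rceil_\sigma,\qquad \Gamma_h(z,s')=U_h(z)-F_h(z,s')+c_h(z),\tag{5}$$

where $\lceil\cdot\rceil_\sigma$ rounds up to a multiple of $\sigma$. For other $z$, both are zero.

**Shadow Update.** Let $q$ be the trajectory law of $(\pi^1,\widetilde P)$, where $\pi^1$ is the policy at the *start* of the batch. For a trajectory $\tau$, let $\Sigma_h=\sum_{i<h}c_i(z_i)$. Let $T$ be the first $h\in[H]$ at which $z_h$ is inadmissible or $|\Sigma_h|>1$, with $T=H+1$ if there is none. Define, with $0/0=0$,

$$\Phi_h=\exp\sum_{i<h}\big(\rho_i(z_i)+\mathbf 1\{i<T\}\Gamma_i(z_i,s_{i+1})\big),\qquad \chi_h(z)=\frac{\mathbb E_q[\Phi_h\mathbf 1\{z_h=z,\ h<T\}]}{\mathbb E_q[\Phi_h\mathbf 1\{z_h=z\}]}.\tag{6}$$

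The exponential weights update is

$$G_h=\rho_h+\chi_h\Gamma_h,\qquad Z=\mathbb E_q\,e^{\sum_hG_h(z_h,s_{h+1})},\qquad q'=q\,e^{\sum_hG_h}/Z.\tag{7}$$

The law $q'$ is Markov. To factor it, set $\beta_{H+1}=1$, $\beta_h(z)=\widetilde P_h(e^{G_h}\beta_{h+1})(z)$, and $\beta_h(s)=\sum_a\pi_h^1(a|s)\beta_h(s,a)$. Its policy is $\pi_h'(a|s)=\pi_h^1(a|s)\beta_h(s,a)/\beta_h(s)$, and its kernel is $P_h'=\widetilde P_he^{G_h}\beta_{h+1}/\beta_h(z)$. The next batch starts from

$$\pi^1\leftarrow\pi',\qquad \widetilde P_h\leftarrow(1-\sigma)P_h'+\sigma\nu.\tag{8}$$

**Remark 1.** Before stopping, $\Sigma_h$ takes at most $2K+1$ values. Hence (6) is a forward recursion over the state together with either this value or a "stopped" flag. The posteriors are log-concave, so their means can be approximated in randomized polynomial time [21], with logarithmic dependence on the aspect ratio of $\Theta$ and on the failure probability. All other steps take $\mathrm{poly}(|\mathcal S|,|\mathcal A|,d,H,K)$ arithmetic operations per constraint.

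## IV. Analysis

We state the two theorems and then outline the argument. Complete proofs are in the appendices.

**Theorem 1.** For every feasible $B$-bounded linear mixture CMDP and every even $K$, with probability at least $1-3\delta\log_2(2K)$, PD-AUDIT satisfies

$$\mathrm{Reg}(K)\le6R,\qquad \mathrm{Vio}(K)\le16R\log_2(2K).$$

Both bounds are $\widetilde O(\sqrt{dH^4K\log|\mathcal A|})$.

**Theorem 2.** Let $d\ge2$, $H\ge4$, $|\mathcal A|\ge2$, and $K\ge1$. For every algorithm there is a $2\sqrt d$-bounded linear mixture MDP, with a fixed known reward and a vacuous constraint, on which

$$\mathbb E\,\mathrm{Reg}(K)=\Omega\Big(\min\Big\{HK,\ \sqrt{dH^3K\min\{d,\,H\log|\mathcal A|\}}\Big\}\Big).$$

The same lower bound holds for $\mathbb E\,\mathrm{Vio}(K)$ on a feasible instance with one constraint.

Take $\delta=1/K$ and recall that both metrics are at most $HK$. The theorems then agree up to logarithmic factors for all $K$ whenever $d\ge H\log|\mathcal A|$.

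### A. Limitations of Confidence Set-Based Analysis

The analyses in [1], [3], [5] multiply a confidence radius of order $\sqrt d$ by a sum of feature norms of order $\sqrt{dK}$. Ignoring $H$, a typical bonus after $k$ episodes has size $d/\sqrt k$, which is uninformative for $k\le d^2$. A better concentration inequality is not a promising remedy. In a continuous-time model, the radius is known to be unimprovable under adaptive sampling [22].

### B. Our Analysis

We first study the *primal learner*, which is one phase run for $K$ rounds without the exit test. Its input may be any $[0,1]$-valued sequence $\ell^t$ in which $\ell^t$ depends on the past but not on the audit trajectories of its own batch. Rule (1) has this property.

The potential is $\mathrm{KL}(p^*\|q)$, where $p^*=p^{\pi^*}$. Update (7) changes it by $\log Z-\mathbb E_{p^*}\sum_hG_h$. The first step is to show that the penalties barely hurt the comparator.

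**Lemma 2.** With probability at least $1-\delta$, for every $J$, the sum of $\mathbb E_{p^*}\sum_h\chi_h\Gamma_h$ over the first $J$ batches is at least $-1-\log(1/\delta)$.

Next we bound $Z$. Let $\bar p$ be the law of $(\pi^{n+1},\overline P)$. The following bound holds however inaccurate $\widetilde P$ is.

**Lemma 3.** In every batch, $Z\le e^{W_1(s_1)}\,\mathbb E_{\bar p}\exp\big(\Sigma_T+\mathbf 1\{T\le H\}\big)$.

To evaluate this expectation, we show that every policy of the batch covers nearly all of the last policy's law. Put $\bar\Delta=\frac1n\sum_{t=1}^n\Delta_t$.

**Lemma 4.** If $n\ge H$, then in every batch there is a nonnegative measure $\lambda\le p^{n+1}$ of mass at least $1-2(\bar\Delta+\sigma)$ such that $\lambda\le e\,p^t$ for all $t\in[n]$.

Let $\mathcal G_0$ contain everything up to the end of the batch except its audit trajectories. The next lemma is the main estimate. Although the regression errors have typical size $\sqrt{d/n}$, only their squares enter.

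**Lemma 5.** If $n\ge H$, then

$$\mathbb E\big[Ze^{-W_1(s_1)}\mid\mathcal G_0\big]\le1+C\big(\iota\bar\Delta+\iota H\sigma+\iota^3Hd/n\big).$$

Summing over batches gives the guarantee for the primal learner.

**Proposition 1.** With probability at least $1-3\delta$, for all $m\le K$, the first $m$ rounds satisfy

$$\sum_{t\le m}\big(V^{\ell^t,\pi^*}-V^{\ell^t,\pi^t}\big)\le R,\qquad H\sum_{t\le m}\Delta_t\le R.$$

Finally, a phase that exhausts its violation budget must have very negative regret. This pays for the next phase and limits the number of phases, which yields Theorem 1.

## V. Limitations

Our adversary is oblivious, a restriction that [1] does not impose. We need it to keep the audit data independent of the regression targets. The running time is polynomial in $|\mathcal S|$, although the statistical bounds are free of $|\mathcal S|$. For $d<H\log|\mathcal A|$, the known $\sqrt{d^2H^3K}$ rate can be smaller than ours. Finally, Theorem 2 uses a large state space, so better horizon dependence may be possible with few states.

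## VI. Conclusion

With a finite action set, linear mixture CMDPs can be learned from a number of episodes nearly linear in the dimension, at every accuracy. In high dimension, adversarial rewards and constraints without cancellation or a Slater margin cost only logarithmic factors over the fixed-reward unconstrained problem. Whether the same holds at every sample size against an adaptive adversary remains open.

## Appendix A. Auxiliary Notions

**Reference kernel.** Applying Definition 1 to indicator functions gives $\sum_{s'}|\phi_i(s'|z)|\le2$ for each coordinate $i$. Hence

$$P_\theta(s'|z)\le B\|\phi(s'|z)\|_1\le2dB\,\nu(s'|z)\qquad\text{for all }\theta\in\Theta.\tag{9}$$

Since $\widetilde P_h\ge\sigma\nu$, we get $-\log K\le\zeta_h\le\log(2dBK)$. Also $0\le W_h\le\eta Hn\le1$. Thus $\zeta_h$ ranges over an interval of length at most $\iota-1$, and $F_h$ over one of length at most $\iota$.

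**The estimated quantity.** Define

$$D_h=P_hF_h-U_h+\overline P_h\zeta_h,\qquad \bar\varepsilon_h=\sigma+\frac1n\sum_{t=1}^n\varepsilon_h^t .$$

Then $D_h=\sum_t(P_h-\widehat P_h^t)V_{h+1}^t-(P_h-\overline P_h)\zeta_h$. Convexity of TV and the ranges above give

$$\mathrm{TV}\big(\overline P_h(\cdot|z),P_h(\cdot|z)\big)\le\bar\varepsilon_h(z),\qquad |D_h(z)|\le\iota\,\bar\varepsilon_h(z).\tag{10}$$

**Filtration.** No policy, model, or input $\ell^t$ of a batch depends on that batch's audit trajectories. So, given $\mathcal G_0$, these trajectories are independent with laws $p^1,\dots,p^n$, while $F_h$, $\psi_h$, $D_h$, and $\bar p$ are fixed.

For $h\in[H]$, let $\mathcal G_h$ add all audit trajectories up to and including $z_h^t$. Let $\mathcal G_{H+1}$ contain them in full. Then $v_h$ is $\mathcal G_h$-measurable and $\widehat D_h$ is $\mathcal G_{h+1}$-measurable.

Suppose $v_h(z)<\infty$. Because $P_hF_h=\langle\psi_h,\theta_h^*\rangle$,

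$$N_h(z):=\widehat D_h(z)-D_h(z)=\sum_tw_t\big(F_h(z_h^t,s_{h+1}^t)-P_hF_h(z_h^t)\big).$$

Given $\mathcal G_h$, the summands are independent and centered. Hoeffding's lemma gives, for all real $x$,

$$\mathbb E[N_h(z)|\mathcal G_h]=0,\qquad \mathbb E[N_h(z)^2|\mathcal G_h]\le v_h(z),\qquad \mathbb E[e^{xN_h(z)}|\mathcal G_h]\le e^{x^2v_h(z)/8}.\tag{11}$$

An expectation whose subscript is a trajectory law always integrates over a dummy trajectory, with the data held fixed.

## Appendix B. Proof of Lemma 1

Fix $h$. Let $(z_t,s_t')$ be the training transition of round $t$ at step $h$, and let $P^\circ_t$ be the exact posterior mean kernel. By Bayes' rule, $\prod_tP_t^\circ(s_t'|z_t)$ is the prior average of $\prod_tP_\theta(s_t'|z_t)$.

The set $\frac K{K+1}\theta_h^*+\frac1{K+1}\Theta$ has prior mass at least $(K+1)^{-d}$, and on it $P_\theta\ge\frac K{K+1}P_h$. Therefore

$$\sum_t\log\frac{P_h(s_t'|z_t)}{P_t^\circ(s_t'|z_t)}\le1+d\log(K+1).$$

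Let $a_t=\mathbb E_{p^t}\mathrm{TV}^2(P_t^\circ(\cdot|z_h),P_h(\cdot|z_h))$. Any two distributions satisfy $\sum\sqrt{PP'}\le1-\mathrm{TV}^2(P,P')/2$. Hence the running product of $e^{a_t/2}\sqrt{P_t^\circ(s_t'|z_t)/P_h(s_t'|z_t)}$ is a supermartingale. With probability at least $1-\delta/H$,

$$\sum_ta_t\le1+d\log(K+1)+2\log(H/\delta)\le d\iota.$$

By Cauchy–Schwarz, $\sum_t\mathbb E_{p^t}\varepsilon_h^t(z_h)\le\sqrt{dK\iota}+K\sigma\le2\sqrt{dK\iota}$. A union bound over $h$ finishes the proof. ∎

## Appendix C. Proof of Lemma 2

For admissible $z$ we have $P_h\Gamma_h=\overline P_h\zeta_h+c_h-D_h\ge c_h-D_h$, because $\overline P_h\zeta_h$ is a relative entropy.

By (6), $\chi_h(z)=\omega\,\mathbf 1\{z\text{ is admissible at step }h\}$, where $\omega\in[0,1]$ depends on the audit only through steps before $h$. In particular, $\omega$ is $\mathcal G_h$-measurable. Fix $(h,z)$ and drop it from the notation. We claim that

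$$\mathbb E\big[e^{-\chi(c-D)}\mid\mathcal G_h\big]\le1+e^{-\iota}.\tag{12}$$

If $v>1/\iota$, then $\chi=0$ and the claim holds. Otherwise there are two cases.

*Case $D\le2$.* If $z$ is admissible, then $c-D\ge N+v$. If it is not, then $N>1$. So

$$e^{-\chi(c-D)}\le e^{-\omega(N+v)}+\mathbf 1\{N>1\}.$$

By (11), the right side has conditional mean at most $1+e^{-2\iota}$.

*Case $D>2$.* Suppose $z$ is admissible. If $N\ge-1$, then $\widehat D>1$, so $c\ge\widehat D+1\ge D$. If $N<-1$, we still have $c-D\ge N$. Whether or not $z$ is admissible, it follows that

$$e^{-\chi(c-D)}\le1+e^{-N}\mathbf 1\{N<-1\}\le1+e^{1-4\iota-4\iota N}.$$

By (11), the conditional mean is at most $1+e^{1-2\iota}$. This proves (12).

The law $p^*$ is deterministic because the rewards are fixed in advance. By Jensen's inequality, $\exp(-\mathbb E_{p^*}\chi_h\Gamma_h)$ therefore has conditional mean at most $1+e^{-\iota}$ given $\mathcal G_h$. There are at most $HK$ pairs of a batch and a step, and $(1+e^{-\iota})^{HK}\le e$. Lemma 6 applied to the normalized product gives the result. ∎

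## Appendix D. Proof of Lemma 3

**Step 1: averaging the stopping rule does not increase the normalizer.** Let

$$m_h(z)=\mathbb E_q[\Phi_h\mathbf 1\{z_h=z\}],\qquad m_h'(z)=\mathbb E_q\big[e^{\sum_{i<h}G_i}\mathbf 1\{z_h=z\}\big].$$

Both $\Phi_h$ and the event $\{h<T\}$ are determined by $z_1,\dots,z_h$. The Markov property of $q$ and convexity of the exponential give

$$\begin{aligned}\mathbb E_q[\Phi_{h+1}\mathbf 1\{z_h=z,s_{h+1}=s'\}]&=m_h(z)\widetilde P_h(s'|z)\,e^{\rho_h(z)}\big(\chi_h(z)e^{\Gamma_h(z,s')}+1-\chi_h(z)\big)\\&\ge m_h(z)\widetilde P_h(s'|z)\,e^{G_h(z,s')}.\end{aligned}$$

Since $m_1=m_1'$, induction yields $m_h\ge m_h'$ for all $h\in[H]$. Summing the display at $h=H$ gives $Z\le\mathbb E_q\Phi_{H+1}$.

**Step 2: change of measure.** By (2) and (3),

$$\pi_h^1(a|s)\,e^{\rho_h(z)+U_h(z)}=\pi_h^{n+1}(a|s)\,e^{W_h(s)},\qquad \widetilde P_h(s'|z)\,e^{-F_h(z,s')}=\overline P_h(s'|z)\,e^{-W_{h+1}(s')}.$$

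Thus each step $h<T$ contributes to $q(\tau)\Phi_{H+1}(\tau)$ the factor

$$\pi_h^{n+1}(a_h|s_h)\,\overline P_h(s_{h+1}|z_h)\,e^{W_h(s_h)-W_{h+1}(s_{h+1})+c_h(z_h)}.$$

If $T=H+1$, these factors multiply to $\bar p(\tau)e^{W_1(s_1)+\Sigma_T}$.

If $T\le H$, the action at step $T$ contributes $\pi_T^1e^{\rho_T}\le\pi_T^{n+1}e^{W_T(s_T)}$, since $U_T\ge0$. The sum over all continuations after $z_T$ contributes at most $e^{\eta Hn}\le e$. So the prefix $(z_1,\dots,z_T)$ contributes at most its $\bar p$-probability times $e^{W_1(s_1)+\Sigma_T+1}$. Summing over the stopped prefixes proves the lemma. ∎

## Appendix E. Proof of Lemma 4

We have $p^{t+1}=p^te^{X_t}$, where $X_t(\tau)=\sum_h(Q_h^t(z_h)-V_h^t(s_h))$. Since $n\ge H$, we have $X_t\le\eta H^2\le1$.

**Step 1: a tail bound for one round.** Put $x_h=Q_h^t/(\eta H)$ and $u_h=V_h^t/(\eta H)$, both with values in $[0,1]$. Let $f(x)=2-(1-x)^2$. On $[0,1]$, $f$ is increasing and concave with values in $[1,2]$. The function $e^{x/3}f(x)$ is also increasing and concave there, because its second derivative is at most $e^{x/3}(2/9+4/3-2)<0$.

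By (2), the $\pi_h^t$-average of $x_h(s,\cdot)$ is at most $u_h(s)$. Jensen's inequality then gives

$$\sum_a\pi_h^t(a|s)\,e^{(x_h(s,a)-u_h(s))/3}f(x_h(s,a))\le f(u_h(s)).$$

Since $\widehat P_h^tu_{h+1}\le x_h$, we also have

$$P_h[f(u_{h+1})]\le f(\widehat P_h^tu_{h+1})+\varepsilon_h^t\le f(x_h)\,e^{\varepsilon_h^t}.$$

Chain these two inequalities over $h$ and use $1/(3\eta H)=n\iota$. This shows that $\Xi=n\iota X_t-\sum_h\varepsilon_h^t(z_h)$ satisfies $\mathbb E_{p^t}e^\Xi\le2$. Therefore

$$n\iota\,\mathbb E_{p^t}[X_t-1/n]_+\le\Delta_t+\mathbb E_{p^t}[\Xi-\iota]_+\le\Delta_t+2e^{-\iota}\le\Delta_t+\sigma.\tag{13}$$

**Step 2: discarding mass that grows too fast.** Let $\lambda^1=p^1$ and $\lambda^{t+1}=\lambda^t\min\{e^{X_t},e^{1/n}\}$. Then $\lambda^t\le p^t$ for all $t$. The measure $\lambda=\lambda^{n+1}$ thus satisfies $\lambda\le p^{n+1}$ and $\lambda\le e\lambda^t\le e\,p^t$. Moreover,

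$$p^{t+1}-\lambda^{t+1}=(p^t-\lambda^t)\min\{e^{X_t},e^{1/n}\}+p^t\,[e^{X_t}-e^{1/n}]_+.$$

Because $X_t\le1$, the last bracket is at most $e[X_t-1/n]_+$. By (13), the total mass of $p^{n+1}-\lambda$ is at most

$$e^2\sum_{t=1}^n\mathbb E_{p^t}[X_t-1/n]_+\le\frac{e^2}\iota(\bar\Delta+\sigma)\le2(\bar\Delta+\sigma).\qquad∎$$

## Appendix F. Proof of Lemma 5

In this proof, $\mathbb E$ and $\Pr$ without a subscript are conditional on $\mathcal G_0$.

**Step 1: one fixed trajectory.** Fix $\tau$ and evaluate all functions along it. Put

$$\kappa=\sum_h\big(|D_h|+\sigma+\min\{1,\iota v_h\}\big),\qquad M_h=\sum_{i\le h}N_i\,\mathbf 1\{v_i\le1/\iota\}.$$

By (11), $M_h$ is a centered martingale with $\mathbb EM_H^2\le\mathbb E\kappa$. Let $\mathcal E=\{\kappa\le1/2,\ \max_h|M_h|\le1/4\}$. Markov's inequality and Kolmogorov's maximal inequality give $\Pr(\mathcal E^c)\le18\,\mathbb E\kappa$.

On $\mathcal E$, every step has $v_h\le1/\iota$ and $|\widehat D_h|\le1$. So every step is admissible and the indicator in (5) vanishes. It follows that $|\Sigma_{h+1}-M_h|\le\kappa$ for all $h$, whence $|\Sigma_{h+1}|\le1$ and $T=H+1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain on $\mathcal E$

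$$e^{\Sigma_T}\le1+M_H+2M_H^2+2\kappa.$$

The right side is positive everywhere. On every outcome $c_h\le6$, so the stopping rule gives $\Sigma_T\le7$. Writing $\Upsilon=\exp(\Sigma_T+\mathbf 1\{T\le H\})$, we conclude that $\Upsilon\le e^8$ and

$$\Upsilon\le1+M_H+2M_H^2+2\kappa+e^8\mathbf 1_{\mathcal E^c}.$$

Hence $\mathbb E\Upsilon\le1+C\min\{1,\mathbb E\kappa\}$. Let $l_h(z)=\mathbb E\min\{1,v_h(z)/\iota^2\}$. By (10),

$$\mathbb E\Upsilon\le1+C\Psi(\tau),\qquad \Psi(\tau)=\min\Big\{1,\ \sum_h\big(2\iota\bar\varepsilon_h(z_h)+\iota^3l_h(z_h)\big)\Big\}.$$

**Step 2: averaging over trajectories.** The law $\bar p$ is $\mathcal G_0$-measurable, so Lemma 3 gives $\mathbb E[Ze^{-W_1(s_1)}]\le1+C\,\mathbb E_{\bar p}\Psi$. By (10) and Lemma 7, $\mathrm{TV}(\bar p,p^{n+1})\le2\,\mathbb E_{p^{n+1}}\Psi$. With $\lambda$ from Lemma 4,

$$\mathbb E_{\bar p}\Psi\le3\,\mathbb E_{p^{n+1}}\Psi\le6(\bar\Delta+\sigma)+3\int\Psi\,d\lambda.$$

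Since $\lambda\le e\,p^t$ for every $t\in[n]$,

$$\int\sum_h\bar\varepsilon_h(z_h)\,d\lambda\le H\sigma+e\bar\Delta,\qquad \int l_h(z_h)\,d\lambda\le\frac en\sum_{t=1}^n\mathbb E_{p^t}l_h(z_h)\le\frac{2ed}n.$$

The last step is Lemma 8, applied to the independent vectors $\psi_h(z_h^t)$. Substituting these bounds proves the lemma. ∎

## Appendix G. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** The second inequality follows from Lemma 1. The first is trivial if $K\le H^2dL\iota^5$, because then $HK\le R$. So assume otherwise, which gives $H\le n\le2\sqrt{dK\iota^3/L}$.

Consider the first $J$ complete batches, and let sums over $t$ run over all their rounds. By (9), the initial potential $\mathrm{KL}(p^*\|q)$ is at most $H\log(2dB|\mathcal A|)\le HL$. Each use of (8) raises it by at most $-H\log(1-\sigma)\le2H\sigma$. The potential is nonnegative, so (7) and Lemma 2 give

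$$\eta\sum_tV^{\ell^t,\pi^*}\le CHL+\sum_{\text{batches}}\log Z.$$

By Lemmas 5 and 6, with probability at least $1-\delta$, for all $J$,

$$\sum_{\text{batches}}\log Z\le\sum_tV_1^t(s_1)+C\Big(\frac\iota n\sum_t\Delta_t+\iota H+\frac{\iota^3HdK}{n^2}\Big)+\log\frac1\delta .$$

By Lemma 1 and $n^2\ge dK\iota^3/L$, everything after the first sum is at most $CHL$.

Let $\hat p^t$ be the law of $(\pi^t,\widehat P^t)$. Apply Jensen's inequality to the transitions in (2), then Hoeffding's lemma and Lemma 7:

$$V_1^t(s_1)\le\log\mathbb E_{\hat p^t}e^{\eta\sum_h\ell_h^t(z_h)}\le\eta V^{\ell^t,\pi^t}+\eta H\Delta_t+\eta^2H^2/8.$$

Since $\eta H\le1/n$, the last two terms also sum to at most $CHL$. The regret over complete batches is therefore at most $CHL/\eta$, and an unfinished batch adds at most $Hn$. The total is at most $CH^2n\iota L$, which is at most $R$ for large enough $C_0$. ∎

**Proof of Theorem 1.** Condition on the start of a phase. For the analysis, continue its primal learner with zero inputs after the phase ends. The exit time does not depend on the current batch's audit data, so Proposition 1 applies. By a union bound, its conclusions hold in all phases $j\le\log_2K$ with the stated probability.

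Let $\mathrm{Reg}_j=\sum_t(V^{\bar r^t,\pi^*}-V^{\bar r^t,\pi^t})$, summed over the rounds of phase $j$. By Lemma 7, values under $\widehat P^t$ and $P$ differ by at most $H\Delta_t$ for the policy $\pi^t$. If $y_t>0$, feasibility of $\pi^*$ therefore gives

$$V^{g^{i_t},\pi^*}-V^{g^{i_t},\pi^t}\ge y_t-H\Delta_t.$$

Multiplying the first bound of Proposition 1 by $1+Y$ and using the second, we obtain

$$\mathrm{Reg}_j+2^j\sum_ty_t\le(1+2\cdot2^j)R\le3\cdot2^jR.$$

Thus every phase has $\mathrm{Reg}_j\le3\cdot2^jR$. A phase that triggers the exit test has $\mathrm{Reg}_j\le-3\cdot2^jR$. Since $\mathrm{Reg}_j\ge-HK$ and $R\ge H$, this can happen only if $2^j\le K/3$. So the last phase has index $j^*\le\log_2K$.

Each round has two episodes, and hence

$$\mathrm{Reg}(K)\le2\cdot3R\Big(2^{j^*}-\sum_{j<j^*}2^j\Big)=6R.$$

The violation in one phase is at most $2\sum_t(y_t+H\Delta_t)\le2(6R+H+R)\le16R$. There are at most $\log_2(2K)$ phases. ∎

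## Appendix H. Proof of Theorem 2

We combine the hypercube instance of [3] with the tree and waiting states of [23]. Set

$$H_0=\lfloor H/4\rfloor,\qquad m=\min\{d-1,\ H_0\lfloor\log_2|\mathcal A|\rfloor\},\qquad d_0=\lfloor(d-1)/m\rfloor,$$

$$J=H_0d_0,\qquad \alpha=\min\Big\{\frac1{4m},\ \frac18\sqrt{\frac JK}\Big\}.$$

**Instances.** There are $J$ tasks $(i,j)\in[H_0]\times[d_0]$, each with an unknown $\xi_{ij}\in\{\pm1\}^m$. The first transition draws a task uniformly. The next $H_0$ actions select $x\in\{\pm1\}^m$ through a fixed surjection. The state records the task, the step, and these actions.

The agent then waits until step $h_i=H_0+1+i$. At that step it moves to an absorbing good state with probability $\frac12+\alpha\langle x,\xi_{ij}\rangle\in[\frac14,\frac34]$, and to an absorbing bad state otherwise. The reward is one in the good state during the last $H_0$ steps and zero elsewhere.

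**Features.** Let $P^0$ be this kernel with $\alpha=0$. The first coordinate of $\phi$ is $P^0/\sqrt2$. Split the next $md_0$ coordinates into $d_0$ blocks. On the final transition of task $(i,j)$, block $j$ equals $x/\sqrt{2m}$ for the good state and $-x/\sqrt{2m}$ for the bad state. All other entries are zero. Take

$$\theta_{h_i}^*=\sqrt2\,\big(1,\ \alpha\sqrt m\,\xi_{i1},\dots,\alpha\sqrt m\,\xi_{id_0},\ 0\big),$$

and $\theta_h^*=\sqrt2(1,0)$ at other steps. The feature bound of Definition 1 holds, and $\|\theta_h^*\|_2^2\le2(1+d_0/16)\le4d$.

**Regret.** Flipping one sign of $\xi_{ij}$ changes the success probability by $2\alpha$, and only in task $(i,j)$. That task is drawn $K/J$ times in expectation. The KL divergence between the two resulting laws of the interaction is therefore at most

$$\frac KJ\cdot\frac{(2\alpha)^2}{3/16}\le\frac13 .$$

By Pinsker's inequality, their total variation distance is below $1/2$.

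Draw $\xi$ uniformly. In each episode the task is independent of the past, and nothing more about $\xi$ is revealed before $x$ is chosen. So each coordinate of $x$ is wrong with probability at least $1/4$. A wrong coordinate costs $2\alpha H_0$. The average regret is thus at least

$$\frac{H_0Km\alpha}2=\min\Big\{\frac{H_0K}8,\ \frac{H_0\sqrt{m^2JK}}{16}\Big\}.$$

Since $m^2J\ge H_0m(d-1)/2$, this has the claimed order.

For the violation bound, take $g=r$ and $b=H_0(\frac12+m\alpha)$. This threshold is the optimal value for every $\xi$. Each instance is therefore feasible, and its violation equals the regret just bounded. ∎

## Appendix I. Auxiliary Lemmas

**Lemma 6 (Ville's inequality).** A nonnegative supermartingale that starts at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$.

**Lemma 7.** Let $p$ and $p'$ be the laws of one policy under kernels whose total variation distance at $(h,z)$ is at most $\varepsilon_h(z)$. With $E=\sum_h\varepsilon_h(z_h)$,

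$$\mathrm{TV}(p,p')\le\mathbb E_pE\qquad\text{and}\qquad \mathrm{TV}(p,p')\le2\,\mathbb E_p\min\{1,E\}.$$

*Proof.* Until the two processes separate, give them the same actions and maximally coupled transitions. They separate at step $h$ with conditional probability at most $\varepsilon_h(z_h)$, which gives the first bound. Separation at a step with $\sum_{i\le h}\varepsilon_i(z_i)\le1$ has probability at most $\mathbb E_p\min\{1,E\}$. Any other separation implies $E>1$ for the $p$-trajectory, which also has probability at most $\mathbb E_p\min\{1,E\}$. ∎

**Lemma 8.** Let $x_1,\dots,x_n\in\mathbb R^d$ be independent, and let $x_1',\dots,x_n'$ be an independent copy of this sequence. Let $\Lambda(x)=\min\{\|w\|_2^2:\sum_tw_tx_t=x\}$, with $\min\emptyset=\infty$. Then $\sum_t\mathbb E\min\{1,\Lambda(x_t')\}\le2d$.

*Proof.* Let $\Lambda_{-t}$ be defined in the same way without $x_t$. Then $\Lambda(x_t')\le\Lambda_{-t}(x_t')$, and the latter has the law of $\Lambda_{-t}(x_t)$.

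Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the row space of the matrix $[x_1\cdots x_n]$. Its $t$-th column $w$ satisfies $\sum_iw_ix_i=x_t$ and $\|w\|_2^2=w_t=\Pi_{tt}$. If $\Pi_{tt}\le1/2$, solving for $x_t$ gives

$$\Lambda_{-t}(x_t)\le\frac{\Pi_{tt}-\Pi_{tt}^2}{(1-\Pi_{tt})^2}\le2\Pi_{tt}.$$

So $\min\{1,\Lambda_{-t}(x_t)\}\le2\Pi_{tt}$ in all cases. Summing over $t$ and using $\operatorname{tr}\Pi\le d$ completes the proof. ∎
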